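\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{Cyclic Shifts Do Not Force a High Switching Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds on communication are often proved by counting the permutations that a computation can perform. Bilardi, Scquizzato, and Silvestri called this number the switching potential, and conjectured that it is $2^{\Omega(n\log n)}$ for every $n$-input network that realizes all cyclic shifts. We disprove the conjecture. For every sufficiently large power of two $n$, we construct a network of polylogarithmic depth that realizes all cyclic shifts, but only $2^{O(n\log n/\log\log n)}$ permutations. Counterexamples exist as soon as the depth is allowed to be $\omega(\log n)$. In the other direction, we show that networks of depth at most $\log^{2-\epsilon}n$ that realize all cyclic shifts, and merging networks of such depth, realize $2^{\omega(n)}$ permutations. The companion conjecture, that all merging networks realize $2^{\Omega(n\log n)}$ permutations, remains open.
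\end{abstract}

\section{Introduction}

Moving data often costs more than operating on it, so it matters how much movement a computation cannot avoid. One way to find out is to count. If a computation can rearrange its data in many ways, while each communication step offers few choices, then many steps are needed.

Bilardi, Scquizzato, and Silvestri~\cite{BSS} turned this idea into a general technique for the bulk-synchronous parallel (BSP) model. They view a computation DAG as a switching network and define its \emph{switching potential} $\gamma$ as the number of permutations it realizes. For a bounded-degree DAG with $n$ inputs, evaluated on $p$ processors, their communication lower bound has leading term of order $\log\gamma/(p\log(n/p))$. (Logarithms are to the base two.) The bound is tight for the fast Fourier transform (FFT), where $\log\gamma=\Theta(n\log n)$.

The technique would reach much further if a high switching potential followed from what a network does, without inspection of its wiring. Accordingly, \cite[Section~8]{BSS} conjectures that $\log\gamma=\Omega(n\log n)$ for every merging network, and for every \emph{shifter}, that is, every network that realizes all $n$ cyclic shifts. We show that the conjecture on shifters is false.

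\subsection{Previous Work in Perspective}

There is good evidence for both conjectures. Shifters have size $\Omega(n\log n)$~\cite{PV}, and so do merging networks~\cite{YY,MPT}. Since $\log\gamma$ is at most the number of switches, the conjectures would strengthen these classical bounds. Moreover, three copies of the standard shifter, the FFT network, suffice to realize all permutations~\cite{WF}. To our knowledge, neither conjecture has been addressed since it was posed.

Counting is one of two traditional approaches to bounding data movement. The other is the entropy potential of Floyd~\cite{Floyd}. Aggarwal and Vitter~\cite{AV} use both in external memory, and Greiner and Jacob~\cite{GJ} apply Floyd's potential in a parallel model. Counting measures the entropy of a whole permutation, whereas the potential adds up the entropies of the individual destinations. For a shifter that sum can be made $n\log n$. The conjecture thus asks whether the two measures must agree up to a constant factor. For bipartite graphs they do, up to an additive $O(n)$, by the van der Waerden bound on the permanent. We show that for networks they need not.

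Our construction borrows three ideas. Lamplighter groups have exponential growth, although the entropy of a random walk on them can grow sublinearly~\cite{KV}. Straight lines can serve as the unique routes between their endpoints, as in~\cite{Hesse}. Finally, independent sets in hypergraphs can be counted by containers~\cite{BMS,ST}.

\subsection{Overview of Results}

A network can be modeled as a DAG with one node per switch, or with two nodes per switch as in~\cite[Section~6.2]{BSS}. We call the latter its \emph{pair DAG}. Our main result refutes the conjecture under both conventions.

\begin{theorem}\label{thm:main}
There is a constant $K_0$ with the following property. Let $n$ and $K$ be powers of two with $K_0\le K\le(\log n)^{1/10}$. Then there is an $n$-input shifter of depth $O(K^6\log n)$ whose switching potential satisfies
\[
\log\gamma=O\!\left(\frac{n\log n}{\log K}\right).
\]
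The same bound holds for the switching potential of its pair DAG.
\end{theorem}

For every fixed $\epsilon>0$, this gives shifters of depth $O(\log^{1+\epsilon}n)$ with $\log\gamma=O(n\log n/\log\log n)$. Letting $K$ grow slowly, we get $\log\gamma=o(n\log n)$ within any depth bound that is $\omega(\log n)$. In contrast with the FFT, a cascade of $o(\log\log n)$ copies of the first family cannot realize all permutations, however the copies are connected. Nor is the conjecture rescued by asking for all affine maps of the address bits in place of the shifts (Corollary~\ref{cor:affine}).

The idea is to read the label of a wire as the state of a machine with many circular tapes. A packet moves the heads in a direction given by its \emph{type}, and rewrites the cells under them. Packets that keep their types sweep all the tapes, which is what a shift needs. However, their routes conflict so heavily that their choices carry only $O(1)$ bits per packet and per write, although a cell holds $\log K$ bits. A packet that chooses freely is given a type it never had before. If it does so often, its heads perform a random walk and keep returning to the same cells. A packet may mix the two behaviors, but it cannot do so profitably at all $\log K$ time scales at once.

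We complement this with a lower bound for shallow networks.

\begin{theorem}\label{thm:lower}
Every $n$-input shifter or merging network of depth $L\ge2$ satisfies
\[
n+\log\gamma=\Omega\!\left(\frac{n\log n}{\sqrt L\,\log L}\right).
\]
The same bound holds for the switching potential of its pair DAG.
\end{theorem}

Hence, among shifters of depth $O(\log^{1+\epsilon}n)$, the least value of $\log\gamma$ lies between $\Omega(n(\log n)^{1/2-\epsilon})$ and $O(n\log n/\log\log n)$.

Finally, we record that an adaptation of Floyd's argument gives the communication bounds that the conjectures were meant to supply, assuming no recomputation and at most $n^{1-\epsilon}$ outputs per processor (Corollary~\ref{cor:bsp}). On our shifters it exceeds the switching potential bound for the whole DAG by a factor $\Omega(\log\log n)$.

\subsection{Paper Organization}

Section~\ref{sec:models} fixes the models. Section~\ref{sec:tape} constructs the shifter, and Section~\ref{sec:count} counts its permutations. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:bsp} turns to communication, and Section~\ref{sec:conclusions} lists open problems.

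\section{Models of Computation}\label{sec:models}

\subsection{Switching Networks and Their DAGs}

A \emph{switching network} $\N$ of depth $L$ carries $n$ wires through $L$ layers of disjoint $2\times2$ switches. Between layers the wires may be rearranged by fixed permutations, called \emph{wirings}. Setting every switch straight or crossed produces a \emph{routing}, made of $n$ disjoint input-output paths, and thus a permutation. We write $\gamma(\N)$ for the number of permutations so realized. We call $\N$ a \emph{shifter} if it realizes $i\mapsto i+s\bmod n$ for every $s$. A \emph{merging network} merges two sorted lists of length $n/2$ with comparators, which we regard as switches. A \emph{crossbar} on $2^k$ wires is a subnetwork realizing all their permutations; depth $2k-1$ suffices~\cite{Benes}.

A \emph{switching DAG}~\cite{BSS} is a DAG in which every internal node has equal in-degree and out-degree. Each partition of its arcs into input-output paths matches the arcs leaving the inputs with those entering the outputs. The switching potential is the number of distinct matchings that arise. Any set of arc-disjoint input-output paths extends to such a partition.

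With one node per switch, $\N$ is a switching DAG of potential $\gamma(\N)$. The \emph{pair DAG} $G(\N)$ has a node for each input of $\N$ and for each output of a switch. Both inputs of a switch are predecessors of both of its outputs. We assume that every input meets a switch.

To treat the two DAGs together, define a \emph{double routing} of $\N$ as a list of $2n$ input-output paths, two from each input, that uses no wire more than twice. Its \emph{outcome} is the list of the outputs reached. Let $\gamma_2(\N)$ be the number of outcomes. Then
\begin{equation}\label{eq:models}
\gamma(\N)\le\gamma_2(\N),\qquad 2^{-n}\gamma(\N)\le\gamma(G(\N))\le4^n\gamma_2(\N).
\end{equation}
For the first inequality, take each path twice. For the second, extend a routing to a partition of the arcs of $G(\N)$; its permutation is recovered from the resulting matching and one bit per input. For the third, a partition is a double routing, and its matching is determined by the outcome and one bit per path.

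\subsection{The BSP Model}

A BSP algorithm~\cite{Valiant} runs on $p$ processors in a sequence of supersteps. The degree of a superstep is the largest number of messages that one processor sends or receives in it. The communication complexity $H_\A$ of an algorithm $\A$ is the sum of these degrees. An algorithm evaluates a DAG \emph{without recomputation} if it evaluates each node exactly once. This model is needed only in Section~\ref{sec:bsp}.

\section{The Tape Network}\label{sec:tape}

Let $n=2^d$ and $K=2^\kappa$, with $K_0\le K\le d^{1/10}$ for a sufficiently large constant $K_0$. In particular, $d$ is large. Put
\[
\ell=K^6,\qquad D=\left\lfloor\frac{d}{(K+2)\kappa}\right\rfloor,
\]
and let $Q$ be the least power of two greater than $(\ell+1)DK$. We have
\begin{equation}\label{eq:param}
DK\le d/\kappa,\qquad D\kappa\ge d^{9/10}/4,\qquad\log Q=O(\log d).
\end{equation}
Let $\F$ be the field with $K$ elements, and let $V=\F^7$. Let $a_1,\dots,a_\ell$ be the vectors of $V$ whose first coordinate is $1$. Any two of them are linearly independent. Set $a_0=0$.

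\subsection{Wire Labels}

At every level of the network the wires are labeled by $d$-bit strings, divided into the following registers:
\begin{itemize}
\item $D$ circular \emph{tapes} of $K$ \emph{cells} each, where cell $s\in\Z_K$ of tape $h$ holds $x_{h,s}\in\F$;
\item a \emph{head} $z_h\in\Z_K$ for each tape $h$;
\item a \emph{lane} $j\in V$;
\item a \emph{counter} $c_i\in\Z_Q$ for each $i\in V$;
\item padding, which takes the remaining bits.
\end{itemize}
By~\eqref{eq:param}, the lane and the counters take $7\kappa+K^7\log Q\le D\kappa$ bits, so the registers fit. Everything but the tapes is called the \emph{workspace}. Its length is
\[
w=d-DK\kappa\le2D\kappa+(K+2)\kappa\le3D\kappa .
\]

We describe the network by its effect on the label of a packet passing through it. A reversible update of the label is a wiring. A \emph{choice} lets the packet move to any label in its class, for some partition of the labels into classes of equal size. It is implemented by one crossbar per class. We disregard the wires inside crossbars, so a path is a sequence of labels.

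\subsection{The Write Gadget}

The \emph{gadget} for tape $h$ acts on all $n$ wires as follows.
\begin{itemize}
\item Step $0$. Increment $c_i$ for every $i\ne j$.
\item Step $\tau$, for $\tau=1,\dots,\ell$. Choose $k_\tau\in\F$ and add $k_\tau(a_\tau-a_{\tau-1})$ to $j$. Then increment $c_i$ for every $i$ such that $j-i\notin\F a_\tau$.
\item Step $\ell+1$. Choose $y\in\F$ and overwrite $x_{h,z_h}$ with $y$. Then subtract $ya_\ell$ from $j$.
\end{itemize}
Every choice has classes of size $K$, and all the other operations are wirings.

A path through the gadget with $k_1=\dots=k_\ell=y=k$ is a \emph{thread} with \emph{key} $k$. There are $Kn$ threads. The $n\ell$ wires that leave Steps $1,\dots,\ell$ are the \emph{checkpoints}, and each thread has $\ell$ of them.

\begin{lemma}\label{lem:gadget}
\textup{(a)} A thread that starts in lane $i$ ends in lane $i$ and never increments $c_i$.

\textup{(b)} A path through the gadget that ends in lane $i$ and never increments $c_i$ is a thread that starts in lane $i$.

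\textup{(c)} Each checkpoint lies on exactly $K$ threads. Two distinct threads share at most one checkpoint.
\end{lemma}

\begin{proof}
A thread with key $k$ that starts in lane $i$ is in lane $i+ka_\tau$ after Step $\tau\le\ell$. This gives (a).

In (b), the path starts in lane $i$ because of Step $0$. After Step $\tau\in\{1,\dots,\ell\}$ it is in lane $i+b_\tau a_\tau$, for some $b_\tau\in\F$. Clearly $b_1=k_1$. For $\tau\ge2$ we have
\[
b_\tau a_\tau-b_{\tau-1}a_{\tau-1}=k_\tau(a_\tau-a_{\tau-1}),
\]
so $b_\tau=k_\tau=b_{\tau-1}$ by linear independence. Hence all the $k_\tau$ equal some $k$. The final lane is $i+(k-y)a_\ell$, so $y=k$.

For (c), fix a key. Steps $0,\dots,\ell$ are then bijections on the labels, so each checkpoint lies on exactly one thread with that key. Two threads with keys $k\ne k'$ and initial lanes $i,i'$ can share a checkpoint of Step $\tau$ only if $(k-k')a_\tau=i'-i$. This holds for at most one $\tau$.
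\end{proof}

\subsection{Types and Directions}

The \emph{type} of a label is the pair $(j,c_j)$, formed by its lane and the counter of that lane. Let $\Theta=V\times\Z_Q$ be the set of types. We give each type $\theta$ a \emph{direction} $u(\theta)\in\{-1,1\}^D$, in such a way that changing type makes the heads behave like a random walk.

\begin{lemma}\label{lem:dir}
The directions can be chosen so that the following holds for all distinct types $\theta_1,\dots,\theta_s$ and all positive integers $r_1,\dots,r_s$ of sum at most $K$. If the vector of heads is moved $r_1$ times by $u(\theta_1)$, then $r_2$ times by $u(\theta_2)$, and so on, then the moves reach at most $6D\sigma$ distinct cells in all, where $\sigma=(r_1^2+\dots+r_s^2)^{1/2}$.
\end{lemma}

\begin{proof}
Choose all the signs independently and uniformly, and fix the $\theta_i$ and $r_i$. Let $R_h\in[1,K]$ be the number of cells reached on tape $h$. It does not depend on the initial position of the head, and $R_1,\dots,R_D$ are independent. The sums $S_i=\sum_{m\le i}r_mu(\theta_m)_h$ form a martingale, and $R_h\le1+2\max_i|S_i|$. By Doob's inequality, $\E R_h\le1+4\sigma$. By Hoeffding's inequality,
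\[
\Pr\Bigl[\sum_hR_h>D(2+4\sigma)\Bigr]\le e^{-2D/K^2}.
\]
There are at most $K|\Theta|^K=2^{O(K\log d)}$ choices of the $\theta_i$ and $r_i$. By~\eqref{eq:param}, $D/K^2=\Omega(d^{7/10}/\log d)$, whereas $K\le d^{1/10}$. A union bound therefore applies, and $2+4\sigma\le6\sigma$.
\end{proof}

\subsection{The Whole Network}

Identify $\F$ with $\{0,\dots,K-1\}$ in any way, and order the $DK$ cells. Read a label as an integer whose $w$ least significant bits are the workspace and whose remaining base-$K$ digits are the cells. The \emph{tape network} $\N_K$ has three stages.
\begin{enumerate}
\item The \emph{main stage} consists of $K$ \emph{rounds}. A round adds $u(\theta)$ to $(z_1,\dots,z_D)$, where $\theta$ is the current type. It then applies the gadgets for tapes $1,\dots,D$ in turn.
\item The \emph{workspace stage} is a single choice, which lets the packet overwrite its workspace.
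\item The \emph{carry stage} has two layers of switches for each cell, from the least significant to the most significant. The first layer pairs the labels that differ only by $x\leftrightarrow-x\pmod K$ in that cell. The second does the same for $x\leftrightarrow1-x\pmod K$.
\end{enumerate}
The depth is at most $2\kappa(\ell+1)DK+2w+2DK=O(K^6d)$.

\begin{lemma}\label{lem:shift}
The network $\N_K$ realizes all cyclic shifts. It also realizes all the maps that add a fixed string to the label bitwise modulo two.
\end{lemma}

\begin{proof}
Fix a permutation $\pi_{h,s}$ of $\F$ for each cell. In every gadget for tape $h$, let each packet follow the thread with key $\pi_{h,z_h}(x_{h,z_h})$. At each choice this rule permutes every class, so it defines a routing of the main stage. By Lemma~\ref{lem:gadget}(a), no packet changes type from one gadget to the next. Each of its heads therefore makes one full turn, and each of its cells is rewritten exactly once, by the corresponding $\pi_{h,s}$.

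Two packets now have equal tapes exactly when they had equal tapes initially. Hence the workspace stage can give every packet the image of its \emph{initial} workspace under any fixed permutation. Taking all these permutations to be bitwise additions, and leaving the carry stage straight, proves the second claim.

To shift by $b$, add to each cell the corresponding digit of $b$ modulo $K$, and add $b$ to the workspace modulo $2^w$. Only the carries are then missing. Suppose that the part of the label below some cell is already correct. The carry into that cell is $1$ exactly when this part is smaller than the corresponding part of $b$. So the carry is the same for the $K$ wires that differ only in that cell. If it is $1$, cross their switches in both layers, which maps $x$ to $1-(-x)=x+1$. Otherwise leave them straight.
\end{proof}

\section{The Switching Potential of the Tape Network}\label{sec:count}

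We bound $\gamma_2(\N_K)$ by giving each outcome a short description. The description first lists the threads in use in each gadget, and then treats the paths one at a time.

\subsection{Packings of Threads}

A \emph{packing} is a set of threads of one gadget that covers no checkpoint more than twice. Each input of the gadget offers $K$ keys, so one might expect $K^{\Omega(n)}$ packings. There are far fewer. We use the following case of the container theorem.

\begin{lemma}[{\cite[Corollary~3.6]{ST}; see also~\cite{BMS}}]\label{lem:cont}
There are constants $c,\eta_0>0$ with the following property. Consider a $3$-uniform hypergraph with $v$ vertices and average degree $f>0$, in which any two vertices lie in at most $g$ edges. Suppose that $0<\epsilon,\eta<\eta_0$ and
\[
\frac{4g}{\eta f}+\frac{2}{\eta^2f}\le\frac{\epsilon}{72}.
\]
Then there is a family of at most $2^{cv\eta\log(1/\epsilon)\log(1/\eta)}$ vertex sets, called containers, such that each independent set lies in a container and each container spans at most an $\epsilon$ fraction of the edges.
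\end{lemma}

\begin{lemma}\label{lem:pack}
A gadget has $2^{O(n)}$ packings, where the implied constant does not depend on $K$.
\end{lemma}

\begin{proof}
Form a hypergraph on the $Kn$ threads, whose edges are the triples of threads with a common checkpoint. Its independent sets are the packings. By Lemma~\ref{lem:gadget}(c), it has $n\ell\binom K3$ edges, every vertex has degree $\ell\binom{K-1}2\ge K^8/4$, and any two vertices lie in at most $K$ edges.

Apply Lemma~\ref{lem:cont} with $\eta=K^{-2}$ and $\epsilon=K^{-3}$. Its hypothesis holds for large $K$, since $16K^{-5}+8K^{-4}\le K^{-3}/72$. We obtain $2^{O(n\kappa^2/K)}=2^{O(n)}$ containers, each spanning at most $n\ell$ edges. Let $C$ be a container, and let $t_e$ be the number of its threads through checkpoint $e$. Since $\binom t3\ge t-2$ for every integer $t\ge0$,
\[
\ell|C|-2n\ell=\sum_e(t_e-2)\le\sum_e\binom{t_e}3\le n\ell .
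\]
Thus $|C|\le3n$, and $C$ has at most $2^{3n}$ subsets.
\end{proof}

\subsection{Runs}

Fix a path through the main stage. A \emph{run} is a maximal interval of rounds at whose beginnings the path has the same type.

\begin{lemma}\label{lem:runs}
Distinct runs have distinct types. In every round of a run, except possibly the last, the path follows a thread in each gadget.
\end{lemma}

\begin{proof}
Suppose that the path has the same type at the beginning of rounds $t<t'$, with lane $i$. The main stage increments $c_i$ at most $(\ell+1)DK<Q$ times. Since $c_i$ has the same value at both moments, it is never incremented between them. Apply Lemma~\ref{lem:gadget}(b) to the gadgets of rounds $t'-1,\dots,t$, from last to first. In each of them the path is a thread that starts in lane $i$. So the type is the same at the beginning of every round from $t$ to $t'$. Both claims follow.
\end{proof}

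Long runs are cheap to describe because they follow threads. Sequences of short runs are cheap because they reach few cells. The next lemma finds a threshold between long and short at which both savings are available.

\begin{lemma}\label{lem:scale}
If $r_1,\dots,r_s$ are positive integers of sum $K$, then some $\rho\in\{1,2,4,\dots,K/2\}$ satisfies
\[
\rho+\sum_i\min\{\rho,\,r_i^2/\rho\}\le5K/\kappa .
\]
\end{lemma}

\begin{proof}
Add up the left-hand side over the $\kappa$ values of $\rho$. The first term contributes less than $K$. Term $i$ contributes at most $\sum_{\rho<r_i}\rho+\sum_{\rho\ge r_i}r_i^2/\rho\le4r_i$. The total is at most $5K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:shift}, $\N_K$ is a shifter, and we have already bounded its depth. By~\eqref{eq:models} and~\eqref{eq:param}, it suffices to describe the outcome of any double routing with $O(nDK)$ bits.

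In each of the $DK$ gadgets, consider the set of threads that are followed by at least one of the $2n$ paths. This set is a packing, and at most two of its members start at any one wire. Record these packings. By Lemma~\ref{lem:pack}, this takes $O(nDK)$ bits. It remains to describe the output of each path with $O(DK)$ bits, given its input and the packings.

Fix a path, and apply Lemma~\ref{lem:scale} to the lengths $r_i$ of its runs. Call a run \emph{long} if $r_i>\rho$, and \emph{short} otherwise. Call a round \emph{quiet} if it belongs to a long run and is not the last round of that run. Record the set of quiet rounds, using $K$ bits. The other rounds form maximal intervals, which we call \emph{pieces}. We go through the quiet rounds and the pieces in order. For each, we record enough to compute the label at its end from the label at its beginning.

\emph{Quiet rounds.} By Lemma~\ref{lem:runs}, in each gadget of a quiet round the path follows a thread of the recorded packing. Given the current wire, one bit identifies this thread. All the quiet rounds together take at most $DK$ bits.

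\emph{Pieces.} A piece $J$ consists of complete short runs, possibly preceded by the last round of a long run. The runs involved have distinct types, by Lemma~\ref{lem:runs}. Put
\[
\sigma_J=\Bigl(1+\sum r_i^2\Bigr)^{1/2},
\]
where the sum is over the short runs in $J$. By Lemma~\ref{lem:dir}, the heads reach at most $6D\sigma_J$ cells during $J$, and no other cell changes. On each tape these cells form an arc. We record the arcs, the final contents of their cells, and the final workspace. This takes at most
\[
2D\kappa+6D\kappa\sigma_J+3D\kappa\le11D\kappa\sigma_J
\]
bits. Now $\sigma_J\le(\rho+\sigma_J^2/\rho)/2\le\rho+\sum r_i^2/\rho$. Also, the number of pieces exceeds the number of long runs by at most one. Hence
\[
\sum_J\sigma_J\le\rho+\sum_{\text{long}}\rho+\sum_{\text{short}}\frac{r_i^2}{\rho}\le\frac{5K}{\kappa},
\]
and all the pieces together take at most $55DK$ bits.

\emph{The last two stages.} The workspace stage takes $w\le3DK$ bits. The carry stage takes $2DK$ bits, one for each layer.

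In total, a path needs at most $62DK$ bits. Therefore $\log\gamma_2(\N_K)=O(nDK)=O(nd/\kappa)$.
\end{proof}

\subsection{A Larger Family of Permutations}

The affine group of $\F_2^d$ is triply transitive, and contains bit reversal, the perfect shuffle, and matrix transposition. It does not force a high switching potential either.

\begin{corollary}\label{cor:affine}
For all sufficiently large even $d$, there is a network with $n=2^d$ inputs that realizes every invertible affine map of $\F_2^d$ and has $\log\gamma=O(n\log n/\log\log n)$.
\end{corollary}

\begin{proof}
Split a label into halves $(x,y)$. A \emph{shear} adds an arbitrary function of one half to the other half. Take the tape network on $\sqrt n$ wires with the largest admissible $K$. By Lemma~\ref{lem:shift}, $\sqrt n$ parallel copies of it realize all the shears that modify a given half, and they have $\log\gamma=O(nd/\log d)$. Since $\gamma$ is submultiplicative under cascading, it suffices to write every affine map as a product of a bounded number of shears.

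This is standard. A translation is a product of two shears. Block Gaussian elimination reduces an invertible matrix to block diagonal form with three shears, the first of which makes the top left block invertible. For invertible $f$, the matrix $\left(\begin{smallmatrix}0&f\\f^{-1}&0\end{smallmatrix}\right)$ is a product of three shears, so $\diag(f,f^{-1})$ is a product of six. Every invertible matrix of order at least $3$ over $\F_2$ is a commutator~\cite{Thompson}, and
\[
\diag(fgf^{-1}g^{-1},I)=\diag(f,f^{-1})\,\diag(g,g^{-1})\,\diag((gf)^{-1},gf).
\]
The second diagonal block is handled symmetrically.
\end{proof}

\section{A Lower Bound for Shallow Networks}\label{sec:lower}

Write $\Ent$ for Shannon entropy. We prove the following general inequality.

\begin{theorem}\label{thm:entropy}
Let $\N$ have $n$ inputs, depth $L\ge2$, and switching potential $\gamma$. Every random permutation $\pi$ realizable by $\N$ satisfies
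\[
\sum_s\Ent(\pi(s))=O\bigl((n+\log\gamma)\sqrt L\,\log L\bigr).
\]
\end{theorem}

Theorem~\ref{thm:lower} follows from this and~\eqref{eq:models}. For a shifter, let $\pi$ be a uniformly random shift. For a merging network, place the whole first list in a uniformly random one of the $n/2+1$ gaps of the second. In both cases, at least $n/2$ inputs have destinations that are uniform over at least $n/2$ outputs.

Rename the wires so that all wirings are trivial. A \emph{lazy setting} of some consecutive layers sets their switches by independent coins, with arbitrary biases. Its \emph{matrix} $P$ is doubly stochastic: $P_{sa}$ is the probability that wire $s$ is routed to wire $a$. Let $\Phi(P)=-\sum_{s,a}P_{sa}\log P_{sa}$.

\begin{lemma}\label{lem:lazy}
The matrix $P$ of any lazy setting of an initial segment of $\N$ satisfies $\Phi(P)\le2\log\gamma$.
\end{lemma}

\begin{proof}
Let $\psi(a)$ be the input routed to wire $a$, so that $\Phi(P)=\sum_a\Ent(\psi(a))$. Add the switches one at a time. Suppose that a switch on wires $a,b$, with coin $\xi$, turns $\psi$ into $\psi'$. Then $\Ent(\psi)$ grows by the mutual information $I(\xi;\psi')$, whereas $\Phi$ grows by $I(\xi;\psi'(a))+I(\xi;\psi'(b))\le2I(\xi;\psi')$. Finally, $\Ent(\psi)\le\log\gamma$ throughout.
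\end{proof}

The next lemma says that if no lazy setting mixes much, then every fixed setting acts almost like the one with fair coins. The inner product estimate in its proof is in the spirit of the quantum union bound~\cite{Gao}. Matrices carry the Frobenius norm.

\begin{lemma}\label{lem:chain}
Consider $T=2^t\ge2$ consecutive layers and a real $n\times n$ matrix $v$. Suppose that $\|v\|^2-\|vM\|^2\le\delta$ for the matrix $M$ of every lazy setting of these layers. Let $M^*$ be the matrix given by fair coins. Then the permutation matrix $\Pi$ of any fixed setting satisfies $\|v\Pi-vM^*\|^2\le5\delta t^2$.
\end{lemma}

\begin{proof}
Rename the wires along the paths of the fixed setting, so that $\Pi=I$. Let $S_i$ be the permutation matrix that crosses all the switches of layer $i$. Then $E_i=(I-S_i)/2$ is an orthogonal projection. Crossing each switch with probability $\theta\le1/2$ gives the sequence $v_0^\theta=v$, $v_i^\theta=v_{i-1}^\theta(I-2\theta E_i)$. Step $i$ lowers the squared norm by $4\theta(1-\theta)\|v_{i-1}^\theta E_i\|^2$. Hence
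\begin{equation}\label{eq:energy}
\sum_i\|v_{i-1}^\theta E_i\|^2\le\frac{\delta}{2\theta}.
\end{equation}
Step $i$ lowers the inner product of the sequences for $\theta$ and $\theta/2$ by
\[
(3\theta-2\theta^2)\bigl\langle v_{i-1}^\theta E_i,\;v_{i-1}^{\theta/2}E_i\bigr\rangle .
\]
By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, the total decrease is at most $3\delta/\sqrt2$. Neither norm increases, so $\|v_T^\theta-v_T^{\theta/2}\|^2\le3\sqrt2\,\delta\le5\delta$. For $\theta=1/T$, inequality~\eqref{eq:energy} also gives
\[
\|v_T^\theta-v\|\le2\theta\sum_i\|v_{i-1}^\theta E_i\|\le\sqrt{2\delta}.
\]
The triangle inequality along $\theta=1/2,1/4,\dots,1/T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Divide $\N$ into $\lceil L/T\rceil$ segments of $T=2^t\ge2$ layers, padding with empty layers. Let $P_0=I$ and $P_m=P_{m-1}M_m$, where the lazy setting $M_m$ of segment $m$ maximizes $\Phi(P_m)$. Put $\delta_m=\Phi(P_m)-\Phi(P_{m-1})$. By Lemma~\ref{lem:lazy}, every $\Phi(P_m)$ is at most $2\log\gamma$, and so is $\sum_m\delta_m$.

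Fix $m$, write $P=P_{m-1}$, and let $v$ be the entrywise square root of $P$. Every nonnegative random variable $Y$ with finite range satisfies
\[
\E Y-(\E\sqrt Y)^2\le\E[Y\log Y]-\E Y\log\E Y .
\]
Indeed, we may assume that $\E Y=1$. Then $y\ln y\ge2(y-\sqrt y)$ gives $\E[Y\ln Y]\ge2(1-\E\sqrt Y)\ge1-(\E\sqrt Y)^2$. Given a lazy setting $M$ of the segment, apply this to the variable equal to $P_{sa}$ with probability $M_{ab}$, and sum over $s$ and $b$. We obtain
\[
\|v\|^2-\|vM\|^2\le\Phi(PM)-\Phi(P)\le\delta_m .
\]
So Lemma~\ref{lem:chain} applies. Put $v^*=vM^*$. Say that wire $b$ at the end of the segment is \emph{close} to wire $a$ at its beginning if column $b$ of $v^*$ is within distance $1/2$ of column $a$ of $v$. In any fixed setting, at most $20\delta_mt^2$ packets fail to end on a wire close to the one they started from.

Few wires are close to $a$. Let $h_a$ be the entropy of column $a$ of $P$, and let $B=\{s:P_{sa}\ge4^{-h_a}\}$. Then $|B|\le4^{h_a}$, and $\sum_{s\in B}P_{sa}\ge1/2$ by Markov's inequality. If $b$ is close to $a$, the restriction to $B$ of column $b$ of $v^*$ therefore has norm at least $1/\sqrt2-1/2>1/5$. The rows of $v^*$ have norm at most $1$, so at most $25\cdot4^{h_a}$ wires are close to $a$.

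Now choose a setting for each value of $\pi$, and let $X_m(s)$ be the wire reached by input $s$ after segment $m$. Given $X_{m-1}(s)=a$, one bit tells whether $X_m(s)$ is close to $a$. If it is, $5+2h_a$ more bits suffice to identify it, and otherwise $T$ bits do. Each wire carries exactly one packet, so
\[
\sum_s\Ent\bigl(X_m(s)\mid X_{m-1}(s)\bigr)\le6n+2\Phi(P_{m-1})+20Tt^2\delta_m .
\]
Summing over $m$ gives
\[
\sum_s\Ent(\pi(s))\le\lceil L/T\rceil(6n+4\log\gamma)+40Tt^2\log\gamma .
\]
It remains to take $T=\Theta(1+\sqrt L/\log L)$.
\end{proof}

\section{Applications to Communication}\label{sec:bsp}

A low switching potential does not make a shifter cheap to evaluate. The following lemma is Floyd's argument~\cite{Floyd,AV,GJ}, adapted to the setting of~\cite{BSS}.

\begin{lemma}\label{lem:floyd}
Let $\A$ evaluate, without recomputation and on $p$ processors, a switching DAG of maximum out-degree $\Delta$. Consider $m$ random, pairwise arc-disjoint paths, each leading from a fixed input node to an output node. Let $Z_j$ be the processor that evaluates the last node of path $j$. Then
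\[
H_\A\ge\frac{\sum_j\Ent(Z_j)}{\Delta\,p\log(e(1+m/p))}.
\]
\end{lemma}

\begin{proof}
By~\cite[Lemmas~1 and~2]{BSS}, there is a schedule with at most $\Delta H_\A$ communication steps that can move one token along each path of any partition of the arcs. In each step a processor sends at most one token, to a recipient that does not depend on the partition. Extend the given paths to a partition, and follow their $m$ tokens.

Consider one step. Let $\alpha_{ij}$ be the probability that processor $i$ holds token $j$ before the step, and $\beta_{ij}$ the probability that it holds and sends it. Put $\alpha_i=\sum_j\alpha_{ij}$ and $\beta_i=\sum_j\beta_{ij}$, so that $\sum_i\alpha_i=m$ and $\beta_i\le1$. Let $h_2$ be the binary entropy function. The sum of the entropies of the token locations grows by at most
\[
\sum_{i,j}\alpha_{ij}h_2\Bigl(\frac{\beta_{ij}}{\alpha_{ij}}\Bigr)
\le\sum_i\alpha_ih_2\Bigl(\frac{\beta_i}{\alpha_i}\Bigr)
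\le\sum_i\beta_i\log\frac{e\alpha_i}{\beta_i}
\le\sum_i\log(e(1+\alpha_i)).
\]
By concavity, this is at most $p\log(e(1+m/p))$. The sum of the entropies starts at $0$ and ends at $\sum_j\Ent(Z_j)$.
\end{proof}

\begin{corollary}\label{cor:bsp}
Fix $\epsilon>0$. Let $\A$ evaluate, without recomputation, the pair DAG of an $n$-input shifter or merging network on $p\le n/2$ processors, none of which evaluates more than $n^{1-\epsilon}$ outputs. Then
\[
H_\A=\Omega\!\left(\frac{n\log n}{p\log(n/p)}\right).
\]
\end{corollary}

\begin{proof}
Use the random routings described after Theorem~\ref{thm:entropy}. They provide $m=n/2$ paths with $\Ent(Z_j)\ge\log(n/2)-(1-\epsilon)\log n$. Apply Lemma~\ref{lem:floyd} with $\Delta=2$.
\end{proof}

In the same range of $p$, the bound of~\cite[Theorem~1]{BSS} is $O(\log\gamma/(p\log(n/p)))$. For the tape network with the largest admissible $K$, it is thus smaller than the bound of Corollary~\ref{cor:bsp} by a factor $\Omega(\log\log n)$.

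\section{Conclusions}\label{sec:conclusions}

A network can send each input to every output, through $n$ conflict-free routings, without having the switching potential of the FFT. Counting the permutations of a whole DAG can therefore miss, by an unbounded factor, communication that the entropies of individual destinations detect.

Three questions remain. First, we have not settled the conjecture on merging networks, for which Theorem~\ref{thm:lower} is only a partial result. Second, our counterexamples need depth $\omega(\log n)$, so the conjecture may still hold for shifters of depth $O(\log n)$. Third, we do not know the least switching potential of a shifter. In particular, we do not know whether the factor $\log\log n$ can be replaced by a power of $\log n$, or whether $\log\gamma$ must be superlinear when the depth is unrestricted.

\end{document}
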